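\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newcommand{\vote}{\operatorname{vote}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Envy and Random Paths to Popular Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A popular matching of agents to houses need not exist, but a popular lottery always does. We show that a decentralized market approximates one in polynomial time. Agents move one at a time and direct their search to the houses they have recently envied. Each house adjusts a single number in response to applications and vacancy. No vote is held.

For every profile, including those with ties, short lists or two-sided preferences, the end-of-day matching eventually loses to no matching by more than $\varepsilon$ votes in expectation. The number of steps needed is polynomial, of large degree, in the size of the market and $1/\varepsilon$. The distribution of this matching is close to an explicit lottery in which a matching is more probable exactly when its majority margin against that lottery is larger.

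We also study the majority exchange market of Kondratev and Nesterov when no popular matching exists. With strict complete preferences, at least 26 agents, and at least as many houses as agents, it converges to a unique stationary distribution, and this distribution is never popular.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that commonly owned houses are allocated without a planner, and that any small group of agents may rearrange its houses when most of its members gain. \cite{KN19} prove that groups of three suffice: such a market reaches a \textbf{popular matching}, one that loses no majority vote, whenever there is one. They leave two questions open. How fast can a decentralized market converge? And when no popular matching exists, does the market approach a stationary distribution in which the more probable matchings deserve to be called more popular? Example~1 shows what is at stake.

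\medskip

\textbf{Example 1.} Five agents rank the houses $a,b,c,d$ as in Table~1. Unlisted houses are unacceptable.

\begin{center}
Table 1. A profile without a popular matching\\[1mm]
\begin{tabular}{|c|c|c|c|c|}
\hline
1&2&3&4&5\\ \hline
$a$&$a$&$a$&$d$&$d$\\
$b$&$b$&$c$&$c$&$b$\\ \hline
\end{tabular}
\end{center}

\medskip

When all houses are occupied, only one majority exchange among at most three agents is possible. The unmatched agent takes his second choice, its holder takes his own first choice, and the holder of that house becomes unmatched. The market therefore runs forever through a cycle such as
\begin{gather*}
\mu_1=(1a,2b,4c,5d),\quad \mu_2=(1a,2b,3c,4d),\quad \mu_3=(2a,3c,4d,5b),\\
\mu_4=(1b,2a,3c,5d),\quad \mu_5=(1b,3a,4c,5d).
\end{gather*}
The margins of $\mu_2$ against these matchings are $1,0,-1,0,1$, so $\mu_2$ defeats the long-run lottery in expectation. In contrast, no matching defeats the uniform lottery over $\mu_2,\mu_3,\mu_5$. A lottery with this property is a \textbf{popular lottery}. One always exists, and a planner who knows all preferences can compute it \citep{KMN11}. We ask whether a market can find one, and find it quickly.

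Our main result (Theorem~3 and Corollary~1) is that it can, to any accuracy. In the \textbf{envy search market}, each agent keeps a score for each house. The score reflects how often he has recently held something worse, minus how often he has held something better. Occasionally he leaves his house and searches, favoring houses with high scores. Each house keeps a threshold that discourages applications. The threshold rises with the applications received and falls while the house is vacant. Nobody pays anything, and in the one-sided problem nobody reports a ranking.

After a number of steps polynomial in the size of the market and $1/\varepsilon$, the end-of-day matching loses to no matching by more than $\varepsilon$ votes in expectation. The error is $\varepsilon$ votes in total, not per agent. The guarantee holds on every later day, and it covers ties, short lists and two-sided preferences. Thus the agreement between individual envy and majority support, which Kondratev and Nesterov found for problems with a popular matching, has a dynamic counterpart in every problem.

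We also identify the distribution. It is close in total variation to the unique lottery under which the probability of a matching is proportional to an exponential of its margin against that same lottery. In this lottery, more probable does mean more popular. With slowly changing parameters, the frequencies of the matchings converge to an exactly popular lottery (Corollary~2). With other scores, and strict complete preferences, the market draws an almost uniform minimal envy matching (Corollary~3).

Our second result (Theorem~2) explains why we change the market. Assume strict complete preferences, at least 26 agents, at least as many houses as agents, and no popular matching. Then the original majority market does converge to a unique stationary distribution. However, this distribution gives positive probability to every matching that houses at least eight agents, and it is never popular. We do not bound the speed of the original market.

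Section~2 gives the model. Section~3 treats the majority market, Section~4 the envy search market, and Section~5 two consequences. Section~6 concludes. The longer proofs are in the appendix.

\subsection{Background on popular lotteries and decentralized markets}

Popular matchings of agents to houses were characterized by \cite{AIKM07}. Popular lotteries are the maximal lotteries of \cite{F84} with matchings as alternatives. Random paths to stability go back to \cite{RV90}, and they can take exponential time \citep{AGMRV11}. \cite{BCDLS26} characterize the top cycle of assignments. Their paths use weak majorities of the whole population, while those in Theorem~2 use strict majorities in groups of at most three and may leave agents unmatched.

The closest earlier processes are the urns of \cite{LL17} and \cite{BB24}, which approach maximal lotteries in voting problems. In our setting each ball would be an entire matching, so these processes are not local. We know of no bound for them that is polynomial in the numbers of agents and houses.

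Our proof borrows several ideas. The target lottery is a logit equilibrium \citep{MP95}. The scores follow smooth fictitious play, whose convergence in zero-sum games is known \citep{HS02}; relative entropy serves as a potential for such dynamics in \cite{LPS21}. Tuning a local Markov chain by observed occupancy is the idea behind the wireless scheduling algorithm of \cite{JW10}. We use the canonical paths of \cite{JS89} and a correlation inequality of \cite{HL72}, and we reprove both in the form needed.

The difficulty in combining these ideas is that the target lottery has exponentially large weights, while the mixing bound for local moves grows with the weights themselves. Thresholds remove this difficulty. The correlation inequality shows that a house cannot be both much sought and often vacant, so balancing the two makes both small. A related principle appears in \cite{KK97}: slack in the marginals of a random matching keeps its weights bounded. The special case of Theorem~3 in which all acceptable houses are tied samples maximum bipartite matchings almost uniformly. This was first achieved, centrally and much faster, by \cite{JSV04}.

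\section{The Model}

A \textbf{problem} has a set $I$ of $n\ge1$ agents and a set $H$ of $m\ge1$ houses. The set $O_i$ of \textbf{options} of agent $i$ consists of his acceptable houses and a private last resort $l_i$, which stands for being unmatched. He has a weak order on $O_i$ with $l_i$ strictly last. A problem is \textbf{standard} if all houses are acceptable to all agents, preferences are strict, and $m\ge n$.

A \textbf{matching} $\mu$ gives each agent an option $\mu(i)\in O_i$ and uses no house twice. Let $\vote_i(h,h')$ be $1$, $0$ or $-1$ as $i$ prefers $h$, is indifferent, or prefers $h'$. The \textbf{margin} of $\nu$ against $\mu$ is
\[
\Delta(\nu,\mu)=\sum_{i\in I}\vote_i(\nu(i),\mu(i)).
\]
We extend $\Delta$ bilinearly to lotteries over matchings. A lottery $\pi$ is \textbf{$\varepsilon$-popular} if $\Delta(\nu,\pi)\le\varepsilon$ for every matching $\nu$, and \textbf{popular} if it is $0$-popular. A matching is popular if the lottery concentrated on it is.

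Let $E=\{(i,h):i\in I,\ h\in O_i\}$. A \textbf{share vector} is a vector $x\in[0,1]^E$ whose entries sum to at most one for each agent and for each house. Write $\one_\mu$ for the incidence vector of $\mu$, and $x(\pi)$ for its expectation under $\pi$. The \textbf{net envy} of agent $i$ for option $h$ is
\begin{equation}\label{envy}
U_{ih}(x)=\sum_{h'\in O_i}\vote_i(h,h')\,x_{ih'}.
\end{equation}
Then $\Delta(\nu,\pi)=\one_\nu\cdot U(x(\pi))$.

For instance, take the uniform lottery over $\mu_2,\mu_3,\mu_5$ in Example~1, and subtract $\frac43,\frac23,\frac13,\frac43$ from the net envy for $a,b,c,d$ respectively. The largest remaining value is $-1$ for agent 4 and $-\frac23$ for each other agent. Every margin is therefore at most $\frac{11}3-\frac{11}3=0$, and the lottery is popular.

In a \textbf{two-sided problem}, each house also has a weak order on the agents who accept it, prefers any of them to being vacant, and contributes its vote to $\Delta$. We then add $1+\sum_j\vote_h(i,j)x_{jh}$ to \eqref{envy} for $h\in H$. This is the expected vote of $h$ for being matched to $i$ minus its expected vote for being vacant. In both kinds of problem,
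\begin{equation}\label{margin}
\Delta(\nu,\pi)-\one_\nu\cdot U(x(\pi))\quad\text{does not depend on }\nu.
\end{equation}

In a standard problem, agent $i$'s favorite house $FH(i)$ is his \textbf{first house}, and he is one of its \textbf{first agents}. His \textbf{second house} $SH(i)$ is his best option that is nobody's first house. Call a matching \textbf{regular} if every first house is held by one of its first agents.

\medskip

\noindent\textbf{Theorem 1} \citep{AIKM07}. In a standard problem, a matching is popular if and only if it is regular and every agent holds his first or second house.

\medskip

The \textbf{minimal envy matchings} are the regular matchings with the largest number of agents holding a first or second house \citep[Observation~2]{KN19}.

We write $\Ent$ for entropy and $\KL$ for relative entropy, both with natural logarithms, and $d_{TV}$ for total variation distance.

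\section{The Long Run of Majority Exchange}

A \textbf{local popular exchange} changes the options of one, two or three agents, more than half of whom strictly gain. As in \cite{KN19}, it may use vacant houses and may leave an agent unmatched. In a problem without a popular matching, a \textbf{majority market} is a Markov chain on matchings whose transitions of positive probability are exactly these exchanges.

\medskip

\noindent\textbf{Theorem 2.} Consider a standard problem with $n\ge26$ and no popular matching. Every matching that houses at least eight agents can be reached from every matching by local popular exchanges. Every majority market converges, from any initial matching, to a unique stationary distribution. This distribution is not a popular lottery.

\medskip

The Schwartz set is the union of the minimal nonempty sets of matchings that are closed under strict majority improvements. Kondratev and Nesterov suggest it as another extension of popularity. Under the assumptions of Theorem~2, it contains every matching that houses at least eight agents.

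With short lists, the failure of popularity can be linear in the number of agents.

\medskip

\noindent\textbf{Observation 1.} Take $k$ disjoint copies of Example~1, each started at $\mu_1$. Let the transition probabilities of a majority market depend only on the numbers of winners and losers. Then some matching has margin $n/25$ against the long-run frequencies of the market.

\medskip

Indeed, each copy always offers exactly one exchange, with two winners and one loser, and no exchange involves two copies. The market advances a uniformly chosen copy along its cycle, so its long-run frequencies are uniform on the product of the cycles. The matching that equals $\mu_2$ in every copy has margin $k/5$.

\section{The Algorithm and Random Paths to Popular Lotteries}

Call a map $U(x)=Ax+\gamma$ on $\mathbb R^E$ \textbf{admissible} if $A$ is skew-symmetric with entries in $[-1,1]$ and $\|U(x)\|_\infty\le3$ for every share vector $x$. Net envy is admissible in both one-sided and two-sided problems.

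We first describe the lottery that the market will approach. The following properties are standard for logit equilibria of zero-sum games.

\medskip

\noindent\textbf{Observation 2.} For each admissible $U$ and each $\beta>0$, there is a unique lottery $\pi_\beta$ such that $\pi_\beta(\mu)$ is proportional to $\exp\big(\beta\,\one_\mu\cdot U(x(\pi_\beta))\big)$. If $U$ is net envy, then
\begin{enumerate}
\item $\pi_\beta(\mu)=\exp\big(\beta\Delta(\mu,\pi_\beta)-\Ent(\pi_\beta)\big)$ for every matching $\mu$;
\item $\pi_\beta$ is $\big(n\ln(m+1)/\beta\big)$-popular;
\item as $\beta\to\infty$, $\pi_\beta$ converges to the popular lottery $\pi_\infty$ of largest entropy.
\end{enumerate}

\medskip

By (1), $\pi_\beta(\mu)>\pi_\beta(\nu)$ exactly when $\Delta(\mu,\pi_\beta)>\Delta(\nu,\pi_\beta)$.

The market has a sensitivity $\beta>0$ and a positive integer precision $M$. Put
\[
\rho=M^{-12},\qquad \eta=M^{-11},\qquad \kappa=M^{-3},\qquad \tau=M^{100}.
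\]

\medskip

\noindent\textbf{Envy Search Market (ESM)}

\noindent\textit{State.} Each agent is either settled in an option or searching, and no house has two settled agents. Each pair $(i,h)\in E$ has a score $\theta_{ih}\in[-3\beta,3\beta]$. Each house has a threshold $\alpha_h\in[0,7M]$. Last resorts always have threshold zero.

\noindent Each day consists of three parts.

\begin{itemize}
\item[1:] \textit{Search.} Repeat the following step $2n\tau$ times. With probability $1/2$, nothing happens. Otherwise, choose an agent $i$ uniformly at random. If he is settled, he starts searching with probability $\rho$. If he is searching, he applies to an option $h$ drawn with probability
\[
p_{ih}=\frac{\exp(\theta_{ih}-\alpha_h)}{\sum_{h'\in O_i}\exp(\theta_{ih'}-\alpha_{h'})},
\]
and settles there if it is vacant.

\item[2:] \textit{Scores.} Let $\hat x_{ih}$ be the fraction of the day's steps that began with $i$ settled in $h$. Replace $\theta_{ih}$ by $(1-\eta)\theta_{ih}+\eta\beta U_{ih}(\hat x)$.

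\item[3:] \textit{Thresholds.} Let $\hat g_h$ be the number of applications to house $h$ divided by $\tau$, minus the fraction of steps that began with $h$ vacant. Replace $\alpha_h$ by the point of $[0,7M]$ nearest to $\alpha_h+\kappa\hat g_h$.
\end{itemize}

\medskip

With one-sided net envy, an agent uses only his own ranking, his own history and the thresholds. A house uses only its own applications and vacancy. In a two-sided problem, the score of a pair also uses the ranking and the history of its house.

From now on, $\mu_t$ denotes the matching at the end of day $t$, with searching agents counted as unmatched. Let $Q_t$ be its distribution conditional on everything before day $t$.

\medskip

\noindent\textbf{Theorem 3.} There is an absolute constant $M_0$ with the following property. Take any problem, any admissible $U$, any $\beta>0$ and any integer $M\ge\max\{M_0,|E|,m,\beta\}$. From every initial state of the ESM,
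\[
\Ex\, d_{TV}(Q_t,\pi_\beta)\le 1/M\qquad\text{for every }t\ge M^{12}.
\]
In particular, the distribution of $\mu_t$ is within $1/M$ of $\pi_\beta$ in total variation.

\medskip

\noindent\textbf{Corollary 1.} Take any one-sided or two-sided problem and any $\varepsilon>0$. Run the ESM with net envy and with
\[
\beta=\frac{2n\ln(m+1)}{\varepsilon},\qquad
M=\Big\lceil\max\Big\{M_0,|E|,m,\beta,\frac{4(n+m)}{\varepsilon}\Big\}\Big\rceil .
\]
From every initial state, the distribution of $\mu_t$ is $\varepsilon$-popular for every $t\ge M^{12}$. The first $M^{12}$ days take at most $2M^{113}$ steps.

\medskip

Indeed, margins are at most $n+m$ in absolute value. By Observation~2 and Theorem~3, every margin against the distribution of $\mu_t$ is at most $\varepsilon/2+2(n+m)/M\le\varepsilon$.

Houses with capacities are covered by treating their seats as tied houses. The corollary also covers two-sided problems with ties, where even deciding whether a popular matching exists is NP-hard \citep{BIM10}.

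\section{Exactly Popular Lotteries and Minimal Envy Matchings}

The accuracy need not be fixed in advance.

\medskip

\noindent\textbf{Corollary 2.} In any one-sided or two-sided problem, run the ESM with net envy in stages $k=1,2,\dots$, where stage $k$ lasts $k^{13}$ days and uses $\beta=M=k$. The empirical distribution of $\mu_1,\dots,\mu_T$ converges in probability to the popular lottery $\pi_\infty$ as $T\to\infty$.

\medskip

If the agents know which houses are first houses, the same market can aim at minimal envy instead.

\medskip

\noindent\textbf{Corollary 3.} In a standard problem, let $U_{ih}$ be constant: $2$ if $h=FH(i)$, $1$ if $h=SH(i)$, and $0$ otherwise. Let $0<\varepsilon<1$, $\beta=n\ln(m+1)+\ln(2/\varepsilon)$ and $M\ge\max\{M_0,|E|,\beta,2/\varepsilon\}$. For every $t\ge M^{12}$, the distribution of $\mu_t$ is within $\varepsilon$ in total variation of the uniform distribution on minimal envy matchings.

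\medskip

In particular, if a popular matching exists, then $\mu_t$ is popular with probability at least $1-\varepsilon$.

\section{Conclusions}

In large standard problems without a popular matching, majority exchange has a well-defined long run, but that long run is not popular. A market guided by remembered envy approximates a popular lottery in every problem, and does so in polynomial time.

Three limitations remain. The exponents are far too large for the bound to be of practical use, and we have not optimized them. The agents follow an adaptive rule, and we do not claim that following it is in their interest. Finally, Lemma~1 below uses the division into agents and houses, so the proof does not extend to roommates problems.

\bigskip

\noindent{\bf\large APPENDIX}

\medskip

\textsl{Proof of Theorem 2.}
To evict an agent means to leave him unmatched. Since no popular matching exists, two agents share a first house. Hence some house is not a first house, and all second houses are real houses.

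\emph{Step 1: reaching a regular matching.} Suppose a first house $f$ is not held by one of its first agents. Let a first agent $i$ take it. Its holder $j$, if any, takes $FH(j)$. The holder of $FH(j)$, if there is one other than $i$, is evicted. This is a local popular exchange, and it increases the number of first houses held by first agents. Repeating it gives a regular matching.

\emph{Step 2: reaching six unmatched agents.} In a regular matching, call an agent bad if he holds neither his first nor his second house. A bad agent prefers his second house to his current option. Call a reachable regular matching optimal if it has the fewest bad agents among such matchings. By Theorem~1, an optimal matching has a bad agent $i$.

The house $SH(i)$ is occupied, since otherwise $i$ could take it. Its holder $j$ is not bad. Otherwise $i$ and $j$ could both take their second houses, evicting at most one agent and lowering the number of bad agents. Hence $SH(j)=SH(i)$.

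Now let $i$ take $SH(i)$, let $j$ take $FH(j)$, and evict the holder of $FH(j)$. Call this exchange a relay. It produces another optimal matching in which the evicted agent is bad, so it can be repeated indefinitely, each time starting with the agent just evicted.

Perform one relay and let $i_1$ be the evicted agent. Denote the participants of the subsequent relays by $(i_k,j_k,i_{k+1})$ for $k\ge1$. These relays do not change the set of occupied houses. As $m\ge n$, some house $z$ is vacant throughout. It is neither a first house nor $SH(i_k)$, so $i_k$ prefers $SH(i_k)$ to $z$.

The first ten of these relays involve at most 21 agents. Choose five other agents and call them outsiders. For $k=1,3,5,7,9$, replace relays $k$ and $k+1$ by three exchanges:
\begin{enumerate}
\item $i_k$ takes $z$, $j_k$ takes $FH(j_k)$, and $i_{k+1}$ is evicted;
\item $i_k$ takes $SH(i_k)$, $i_{k+1}$ takes $z$, and the next outsider is evicted if he is housed;
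\item $i_{k+1}$ takes $SH(i_{k+1})$, $j_{k+1}$ takes $FH(j_{k+1})$, and $i_{k+2}$ is evicted.
\end{enumerate}
Each exchange has two winners and at most one loser. Apart from the outsider, their effect is that of the two relays. At the end, the five outsiders and $i_{11}$ are unmatched.

\emph{Step 3: emptying the market.} Suppose at least six agents are unmatched and at least three are housed. At least six houses are vacant. Choose two unmatched agents and reserve three vacant houses for each. In three exchanges, both move through their reserved houses from worst to best. In each exchange, one of the previously housed agents is evicted. The number of housed agents falls by one. Repeat until at most two agents are housed.

\emph{Step 4: reaching the target.} Let $\nu$ house at least eight agents. At least four of them are now unmatched and have their $\nu$-house vacant. Move four such agents to these houses in two pairs, using the two exchanges to evict the agents left housed by Step~3. The remaining agents housed by $\nu$ can then move in one at a time. This proves the first statement.

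It follows that there is a unique recurrent class, and that it contains every such $\nu$. Let $\nu$ house all agents, and obtain $\nu^-$ by evicting two of them. There is a path from $\nu$ to $\nu^-$, and there are paths of lengths one and two back. The class is therefore aperiodic. The market converges to a unique stationary distribution $\pi$, and $\pi(\nu),\pi(\nu^-)>0$.

Suppose $\pi$ is popular. The margins $\Delta(\mu,\pi)$ are nonpositive and have mean $\Delta(\pi,\pi)=0$ under $\pi$, so $\Delta(\nu^-,\pi)=0$. But $\Delta(\nu,\mu)\ge\Delta(\nu^-,\mu)$ for every $\mu$, strictly for $\mu=\nu$. Thus $\Delta(\nu,\pi)>0$, a contradiction. \hfill$\blacksquare$

\medskip

\textsl{Proof of Observation 2.}
Existence follows from Brouwer's theorem. If $\pi,\pi'$ are two solutions with share vectors $x,x'$, then
\[
\KL(\pi\|\pi')+\KL(\pi'\|\pi)=\beta\,(x-x')\cdot A(x-x')=0,
\]
so $\pi=\pi'$.

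For net envy, \eqref{margin} gives $\ln\pi_\beta(\mu)=\beta\Delta(\mu,\pi_\beta)-C$ for a constant $C$. Averaging under $\pi_\beta$ gives $C=\Ent(\pi_\beta)$, which is (1). Since $\pi_\beta(\mu)\le1$ and there are at most $(m+1)^n$ matchings, (2) follows.

If $\pi'$ is popular, then by (1),
\[
0\le\beta\Delta(\pi',\pi_\beta)=\Ent(\pi_\beta)+\sum_\mu\pi'(\mu)\ln\pi_\beta(\mu)\le\Ent(\pi_\beta)-\Ent(\pi').
\]
Together with (2), this shows that every limit point of $\pi_\beta$ is a popular lottery of largest entropy. That lottery is unique, because popular lotteries form a convex set and entropy is strictly concave. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 3.}
All constants in $O(\cdot)$ are absolute, and $M_0$ is taken large enough for the inequalities below. Note that $n\le|E|\le M$.

Fix the scores and thresholds $w=(\theta,\alpha)$ of one day. A \textbf{configuration} is the set $\sigma\subseteq E$ of settled pairs. We view it as a set of disjoint edges in the bipartite graph of agents and options. A step adds an available edge $e$ with probability $p_e/(2n)$ and deletes a given present edge with probability $\rho/(2n)$. This chain is irreducible, lazy and reversible, with stationary distribution
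\begin{equation}\label{gibbs}
P_w(\sigma)\ \propto\ \prod_{e\in\sigma}\frac{p_e}{\rho}.
\end{equation}
Define
\[
x_{ih}=P_w\big((i,h)\in\sigma\big),\qquad r_{ih}=P_w(i\text{ is searching})\,p_{ih},\qquad y=x+r.
\]
For a house $h$, put
\[
v_h=P_w(h\text{ is vacant}),\qquad R_h=\sum_i r_{ih},\qquad g_h=R_h-v_h.
\]
Thus $|g_h|\le n$. Finally, $R=\sum_{e\in E}r_e$ is the expected number of searching agents.

\medskip

\noindent\textbf{Lemma 1.} For every house $h$, $R_hv_h\le\rho$. For every agent $i$, $r_{il_i}\le\rho$.

\medskip

\textsl{Proof.} By \eqref{gibbs}, for every $(i,h)\in E$,
\begin{equation}\label{balance}
\rho\,x_{ih}=p_{ih}\,P_w(i\text{ is searching and }h\text{ is vacant}).
\end{equation}
The option $l_i$ is vacant whenever $i$ is searching, which gives the second claim.

For the first claim, take configurations $X,Y$ such that $i$ is searching in $X$ and $h$ is vacant in $Y$. The component $C$ of the symmetric difference $X\oplus Y$ that contains $h$ is a path starting at $h$, possibly without edges. It enters agents only along edges of $X$, so it avoids $i$. Hence, in $X\oplus C$, agent $i$ is searching and $h$ is vacant.

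The map $(X,Y)\mapsto(X\oplus C,Y\oplus C)$ preserves the product of the two probabilities. It is injective, because it preserves the symmetric difference and hence $C$. Therefore
\[
P_w(i\text{ is searching})\,v_h\le P_w(i\text{ is searching and }h\text{ is vacant}).
\]
With \eqref{balance} this gives $r_{ih}v_h\le\rho x_{ih}$. Sum over $i$. \hfill$\square$

\medskip

\noindent\textbf{Lemma 2.} From any configuration at the start of the day,
\[
\Ex\|\hat x-x\|_1+\Ex\|\hat g-g\|_1=O(M^{-14}),
\]
and the distribution of the final configuration is within $M^{-14}$ of $P_w$ in total variation.

\medskip

\textsl{Proof.} We use two standard bounds for an irreducible lazy reversible chain with stationary distribution $P$ \citep{S92}. Suppose every ordered pair of states $(X,Y)$ is joined by a path of length at most $\ell$ carrying weight $P(X)P(Y)$. Suppose the total weight on each transition is at most $K$ times its stationary flow. Then the spectral gap $\lambda$ is at least $1/(K\ell)$. Moreover, the worst total variation distance $\phi(k)$ from $P$ after $k$ steps is at most $e^{-\lambda k}/\min P$.

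Given configurations $X,Y$, list the edges of $X\oplus Y$ as $e_1,\dots,e_L$, where $L\le2n$. List them component by component, in order along each path or cycle, by a rule that depends only on $X\oplus Y$. Put
\[
T_k=X\oplus\{e_1,\dots,e_k\},\qquad T'_k=Y\oplus\{e_1,\dots,e_k\}.
\]
For $0<k<L$, let $F_k$ consist of $e_k$ and the first edge of its component. Let $F_0=F_L=\emptyset$. Any two adjacent edges of $T_k$, or of $T'_k$, include an edge of $F_k$. Hence $T_k\setminus F_k$ and $T'_k\setminus F_k$ are configurations.

The configurations $T_k\setminus F_k$ and $T_{k+1}\setminus F_{k+1}$ agree outside $G_k=F_k\cup F_{k+1}\cup\{e_{k+1}\}$, which has at most four edges. Pass from one to the other by first deleting and then adding edges. After erasing loops, this gives a path from $X$ to $Y$ of length at most $8n$.

Each configuration $\sigma$ on this path satisfies $T_j\setminus G_k\subseteq\sigma\subseteq T_j$ for some $k$ and some $j\in\{k,k+1\}$. Put $\sigma'=T'_j\setminus G_k$, which is a configuration. The sets $T_j,T'_j$ together contain the same edges as $X,Y$, counted with multiplicity, and $\sigma,\sigma'$ omit at most four of them. Each factor in \eqref{gibbs} is at most $1/\rho$, so
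\[
P_w(X)P_w(Y)\le\rho^{-4}P_w(\sigma)P_w(\sigma').
\]
Given $\sigma$ and $\sigma'$, there are $O(M^5)$ possibilities for $(j,T_j,T'_j)$. This triple determines $X$ and $Y$, since $T_j\oplus T'_j=X\oplus Y$. The total weight of the paths through $\sigma$ is thus $O(M^5)\rho^{-4}P_w(\sigma)$. A transition whose larger endpoint is $\sigma$ has stationary flow $P_w(\sigma)\rho/(2n)$. Hence
\[
1/\lambda=O(M^7\rho^{-5})=O(M^{67}).
\]

Each $p_e$ is at least $e^{-13M}/M$, and there are at most $(M+1)^n$ configurations. So $\ln(1/\min P_w)=O(M^2)$. This proves the claim about the final configuration. As $\phi\le1$, it also gives $\sum_k\phi(k)=O(M^{69})$.

Let $f$ be a function of the configuration with values in $[0,1]$. The expected product of the deviations of $f$ from its stationary mean, at two times $k$ steps apart, is at most $\phi(k)$. The daily average of $f$ therefore has mean squared error $O(M^{69}/\tau)$, and expected absolute error $O(M^{-15})$.

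This applies to the indicators of being settled in a given option, being vacant, and searching. The number of applications of $i$ to $h$ equals $\tau p_{ih}$ times the fraction of steps that began with $i$ searching, plus a martingale of variance at most $\tau$. Divided by $\tau$, it thus estimates $r_{ih}$ with expected error $O(M^{-15})$. Summing over $E$ and $H$ proves the lemma. \hfill$\square$

\medskip

\emph{The potential.} Extend a configuration by giving each searching agent a target in $O_i$, with no restriction on shared targets. Let $h_i$ be the option that agent $i$ holds or targets, and let $s$ be the number of searching agents. Give this extended configuration the weight
\[
\rho^{s}\exp\sum_i(\theta_{ih_i}-\alpha_{h_i}),
\]
and let $Z(w)$ be the total weight. After normalization, the configuration has distribution $P_w$, and the targets are independent draws with probabilities $p_{ih}$. In particular, $y_{ih}$ is the probability that $h_i=h$.

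Write $\pi^*=\pi_\beta$, $x^*=x(\pi^*)$ and $\theta^*=\beta U(x^*)$. Define
\[
\Psi(w)=\ln Z(w)+\sum_{h\in H}\alpha_h,\qquad D(w)=\Psi(w)-\theta\cdot x^*-\Ent(\pi^*).
\]
Differentiation gives
\begin{equation}\label{grad}
\nabla_\theta D=y-x^*,\qquad \nabla_\alpha D=-g,
\end{equation}
where $\|y-x^*\|_1\le2n$. The second derivative of $D$ in a direction $(\dot\theta,\dot\alpha)$ is the variance of $\sum_i(\dot\theta_{ih_i}-\dot\alpha_{h_i})$, so it is at most
\begin{equation}\label{hess}
n^2\big(\|\dot\theta\|_\infty+\|\dot\alpha\|_\infty\big)^2 .
\end{equation}
Since $Z(w)\le(2Me^{3\beta})^n$, we have $D(w)\le O(M^2)$.

Identify matchings with the configurations in which nobody searches. For a matching $\mu$,
\begin{equation}\label{prob}
\ln P_w(\mu)=\theta\cdot\one_\mu+\sum_{h\text{ vacant in }\mu}\alpha_h-\Psi(w).
\end{equation}
The thresholds are nonnegative, so averaging under $\pi^*$ gives
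\begin{equation}\label{kl}
0\le\KL(\pi^*\|P_w)\le D(w).
\end{equation}

The next lemma shows that the scores lower $D$, up to errors caused by searching agents and by vacant houses with positive thresholds.

\medskip

\noindent\textbf{Lemma 3.} $(y-x^*)\cdot(\beta U(x)-\theta)\le-D(w)+2\,\alpha\cdot v+O(M^2)R.$

\medskip

\textsl{Proof.} We first show that
\begin{equation}\label{upper}
D(w)\le(\theta-\theta^*)\cdot(y-x^*)+2\,\alpha\cdot v+O(M^2)R.
\end{equation}
For $R>1/2$ this is immediate, since $D(w)$ and the first inner product are $O(M^2)$ in absolute value.

Let $R\le1/2$. Nobody searches with probability at least $1-R$. Let $\tilde\pi$ be $P_w$ conditioned on this event, and let $\tilde x=x(\tilde\pi)$. Then $\|\tilde x-y\|_1\le2nR$, and house $h$ is vacant under $\tilde\pi$ with probability at most $2v_h$. Averaging \eqref{prob} under $\tilde\pi$ and using $-\ln(1-R)\le2R$, we get
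\[
\Psi(w)\le\Ent(\tilde\pi)+\theta\cdot\tilde x+2\,\alpha\cdot v+2R.
\]
The inequality $\KL(\tilde\pi\|\pi^*)\ge0$ reads
\[
\Ent(\tilde\pi)+\theta^*\cdot\tilde x\le\Ent(\pi^*)+\theta^*\cdot x^*.
\]
Together these give $D(w)\le(\theta-\theta^*)\cdot(\tilde x-x^*)+2\,\alpha\cdot v+2R$. Replacing $\tilde x$ by $y$ costs at most $12\beta nR$, which proves \eqref{upper}.

By skew-symmetry, $(y-x^*)\cdot A(y-x^*)=0$. As $\|x-y\|_1=R$,
\[
(y-x^*)\cdot(\beta U(x)-\theta^*)=\beta\,(y-x^*)\cdot A(x-y)\le2n\beta R.
\]
Adding this to \eqref{upper} and rearranging proves the lemma. \hfill$\square$

\medskip

Both errors are controlled by the movement of the thresholds. Define $d_h$ so that $\alpha_h+\kappa d_h$ is the point of $[0,7M]$ nearest to $\alpha_h+\kappa g_h$. Then $d_h$ lies between $0$ and $g_h$, so $g\cdot d\ge\|d\|_2^2$.

\medskip

\noindent\textbf{Lemma 4.} For every house $h$, $R_h\le\sqrt\rho+|d_h|$ and $\alpha_hv_h\le7M(\sqrt\rho+|d_h|)$.

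\medskip

\textsl{Proof.} By Lemma~1, $\min\{R_h,v_h\}\le\sqrt\rho$. There are three cases.

If $d_h=g_h=R_h-v_h$, then both $R_h$ and $v_h$ are at most $\sqrt\rho+|d_h|$.

If $\alpha_h+\kappa g_h<0$, then $R_h<v_h$, so $R_h\le\sqrt\rho$. Also $\alpha_hv_h\le\alpha_h=\kappa|d_h|$.

If $\alpha_h+\kappa g_h>7M$, then $v_h<R_h$ and $\alpha_h>7M-1$. Comparing $h$ with the last resort gives $p_{ih}\le e^{6\beta-\alpha_h}\le e^{1-M}$. Hence $v_h<R_h\le Me^{1-M}\le\sqrt\rho$. \hfill$\square$

\medskip

\emph{One day's progress.} By Lemmas 1 and 4, and since $\sqrt\rho=M^{-6}$,
\[
2\,\alpha\cdot v+O(M^2)R\le O(M^2)\|d\|_1+O(M^{-3}).
\]
Consider the update without sampling error,
\[
w^\circ=\big(\theta+\eta(\beta U(x)-\theta),\ \alpha+\kappa d\big).
\]
Taylor's formula, with \eqref{grad}, \eqref{hess} and Lemma~3, gives
\begin{align*}
D(w^\circ)\le{}&(1-\eta)D(w)+\eta\,O(M^2)\|d\|_1+\eta\,O(M^{-3})-\kappa\|d\|_2^2\\
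&+36M^4\eta^2+M^2\kappa^2\|d\|_2^2 .
\end{align*}
Here $M^2\kappa\le1/2$. Maximizing a quadratic in each coordinate,
\[
\eta\,O(M^2)\|d\|_1-\tfrac{\kappa}{2}\|d\|_2^2\le O(M^5\eta^2/\kappa)=\eta\,O(M^{-3}).
\]
Thus $D(w^\circ)\le(1-\eta)D(w)+\eta\,O(M^{-3})$.

Let $w'$ be the actual update. Projection onto an interval does not increase distances, so \eqref{grad} gives
\[
|D(w')-D(w^\circ)|\le2n\eta\beta\|\hat x-x\|_1+n\kappa\|\hat g-g\|_1 .
\]
By Lemma~2, the right side has expectation $O(M^{-14})=\eta\,O(M^{-3})$, whatever the state at the start of the day.

Write $w_t$ for the scores and thresholds used on day $t$. We have shown that
\[
\Ex D(w_{t+1})\le(1-\eta)\,\Ex D(w_t)+\eta\,O(M^{-3}).
\]
Since $D(w_1)=O(M^2)$, it follows that $\Ex D(w_t)=O(M^{-3})$ for all $t\ge M^{12}$. By \eqref{kl}, Pinsker's inequality and Jensen's inequality,
\[
\Ex\,d_{TV}(P_{w_t},\pi^*)\le\sqrt{\Ex D(w_t)/2}=O(M^{-3/2}).
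\]
By Lemma~2, the conditional distribution of the final configuration of day $t$ is within $M^{-14}$ of $P_{w_t}$. Sending the searching agents to their last resorts fixes $\pi^*$ and does not increase total variation distance. Hence $\Ex\,d_{TV}(Q_t,\pi^*)=O(M^{-3/2})$, which is at most $1/M$ for $M\ge M_0$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Corollary 2.}
The permitted ranges of scores and thresholds grow with $k$, so each stage begins in a valid state. For large $k$, Theorem~3 gives $\Ex\,d_{TV}(Q_t,\pi_k)\le1/k$ on all but the first $k^{12}$ days of stage $k$. The exceptional days form a vanishing fraction of the first $T$ days, and $\pi_k\to\pi_\infty$. Hence $\frac1T\sum_{t\le T}Q_t\to\pi_\infty$ in probability. For each matching, its empirical frequency differs from the corresponding coordinate of this average by an average of bounded martingale differences, which tends to zero in probability. \hfill$\blacksquare$

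\medskip

\textsl{Proof of Corollary 3.}
The number $\one_\mu\cdot U$ is the sum of two counts: the agents who hold their first house, and the agents who hold their first or second house.

Both counts can be maximized at once. Take a matching that maximizes the second, evict the agents it does not count, and move a first agent into each vacant first house. The result is regular, and the second count has not fallen. The maximizers of the sum are therefore exactly the minimal envy matchings.

The lottery $\pi_\beta$ gives these matchings equal probability. It gives all other matchings a total probability of at most $(m+1)^ne^{-\beta}=\varepsilon/2$. Theorem~3 adds an error of at most $1/M\le\varepsilon/2$. \hfill$\blacksquare$

\end{document}
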